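# Sharp Thresholds for Innovation-Level Privacy in Nonlinear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Innovation-level differential privacy, proposed by Chen and Zhu (2026) for federated vector autoregressions, hides one shock to a time series together with all its later effects. We determine how strong this requirement is when the dynamics are an unknown bounded $L$-Lipschitz map. For $L<1$ it is equivalent to hiding one observation, and for $L>1$ it is equivalent to hiding the entire series. Both equivalences hold up to polylogarithmic factors in the privacy budget, for every statistical task, every dimension and every nonempty set of sensitive coordinates. Estimation of a scalar map from $T$ observations has a second threshold at $L=2$. At a fixed budget of pure privacy, the minimax risk is of order $T^{-1/3}$ for $L<1$, tends to zero at most polylogarithmically fast for $1<L<2$, and does not tend to zero for $L\ge2$. All these scalar processes mix at a common geometric rate.

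*Keywords*: differential privacy; federated learning; minimax risk; nonlinear autoregression; phase transition.

## 1 Introduction

When clients learn a dynamic model together without sharing their series, a guarantee of differential privacy (DP; Dwork et al., 2006) has to say what is hidden. Two choices are standard. *Record-level* DP hides one observation. It is statistically cheap, but ignores the traces that an event leaves in later observations. *Client-level* DP hides a whole series. It covers every trace, but caps what a client can contribute, however long its series is.

Chen and Zhu (2026) proposed a unit between these two. Two series are neighbors if the same dynamics generate them from innovations that differ at one date, in a given set of sensitive coordinates. Such pairs also underlie the dependence measure of Wu (2005). For stable linear vector autoregressions (VARs), Chen and Zhu controlled the change through impulse responses and derived a privacy guarantee that holds with high probability over the data. They also proposed extending the framework to richer models. The attraction of this *innovation-level* DP is that it might protect an event and its consequences at about the price of one record. We ask for which dynamics this is possible.

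Earlier work gives sufficient conditions for related guarantees. Contraction bounds the sensitivity of nonlinear observers (Le Ny, 2015); see also Kawano and Cao (2020). Fast mixing reduces the noise needed for privacy notions that compare conditional laws of a Markov chain (Song et al., 2017; Deng and Vidyashankar, 2026). Record-level and client-level estimation from dependent data are studied by Roth and Avella-Medina (2025) and Gupta et al. (2026). To our knowledge, no lower bound was known for innovation-level DP in a nonlinear model, nor was it known whether mixing can replace contraction.

We study autoregressions whose conditional mean is an unknown bounded $L$-Lipschitz map, and prove three things.

(i) **Innovation-level DP is not an intermediate notion.** For $L<1$ it is equivalent to record-level DP. For every $L>1$ it is equivalent to client-level DP, even with one sensitive coordinate. The reason is that any two typical paths of length $T$ in $\mathbb R^d$ are joined by $\mathrm{polylog}(dT)$ changes of a single innovation.

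(ii) **Consistent private estimation of a scalar map is possible if and only if $L<2$.** The rate already ceases to be polynomial for $L>1$.

(iii) **High-probability privacy does not remove the obstruction.** Polynomial rates for $L>1$, and consistency for $L\ge2$, remain impossible if privacy is required only for the true dynamics, typical data and bounded shocks.

| | $L<1$ | $1<L<2$ | $L\ge2$ |
|---|---|---|---|
| Equivalent unit of privacy | record | client | client |
| Minimax risk ($d=1$, fixed $\varepsilon$, $\delta=0$) | $T^{-1/3}$ | between $(\log T)^{-50}$ and $(\log\log T)^{-1}$ | constant |

The proofs borrow three ideas from dynamics: steering a chaotic orbit by small perturbations (Ott et al., 1990; Hayes et al., 1993), shadowing (Bowen, 1975), and synchronization by common noise (Toral et al., 2001; Flandoli et al., 2017). We prove the versions we need. From privacy we use packing arguments (Hardt and Talwar, 2010), and the exponential mechanism (McSherry and Talwar, 2007) with a distance as its score (Asi et al., 2023; Hopkins et al., 2023).

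Section 2 gives the model and the mechanisms, Section 3 the results, and Section 4 the remaining questions. All proofs are in the Appendix.

We write $[T]=\{1,\dots,T\}$ and $\Phi$ for the standard normal distribution function. For functions on $\mathbb R$, the norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are taken over $[0,1]$. The constants $c,C$ and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $L$. Throughout, $T$ exceeds a constant that depends only on $L$.

## 2 Methodology

### 2.1 Model Setting

Each of $K$ independent clients observes a path $y=(y_1,\dots,y_T)$ in $\mathbb R^d$ from
$$
y_t=f(y_{t-1})+e_t,\qquad y_0=0,\qquad e_t\overset{iid}{\sim}N(0,I_d). \tag{1}
$$
The unknown map $f$ may vary across clients. For a known $L>0$, it belongs to
$$
\mathcal F_L=\bigl\{f:\mathbb R^d\to[-1,1]^d:\ \|f(x)-f(x')\|_2\le L\|x-x'\|_2\bigr\}.
$$
Let $P_f$ be the law of the path. Privacy is imposed client by client, so we consider a single client except in Corollary 1.

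For $d=1$, any two transition laws of (1) are within total variation distance $2\Phi(1)-1<0.69$. The chain therefore forgets its starting point at rate $0.69^t$, whatever $L$ is.

### 2.2 Units of Privacy

Fix a nonempty set $\mathcal I\subset[d]$ of sensitive coordinates. The innovations of $y$ under $f$ are $(R_fy)_t=y_t-f(y_{t-1})$. Write $y\sim_f z$ if $R_fy$ and $R_fz$ differ at no more than one date, and only in coordinates from $\mathcal I$. Let $\mathrm{dist}_L$ be the distance in the graph that joins $y$ to $z$ whenever $y\sim_f z$ for some $f\in\mathcal F_L$.

No such change affects the coordinates of $y_1$ outside $\mathcal I$. We therefore only ever compare paths that agree in those entries. This convention is vacuous when $\mathcal I=[d]$.

A randomized mechanism $M$ is *$(\varepsilon,\delta)$-indistinguishable* on $\{y,z\}$ if
$$
\mathbb P(M(y)\in O)\le e^\varepsilon\,\mathbb P(M(z)\in O)+\delta
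$$
for all measurable $O$, and likewise with $y$ and $z$ exchanged.

**Definition 1.** A mechanism is $(\varepsilon,\delta)$-DP

- at *innovation level* if it is $(\varepsilon,\delta)$-indistinguishable on all pairs with $\mathrm{dist}_L(y,z)\le1$;
- at *record level* if this holds for all pairs that differ in one observation;
- at *client level* if this holds for all pairs.

The first notion is Definition 1 of Chen and Zhu (2026), for a mechanism that sees only the path and must be private whichever $f\in\mathcal F_L$ is true. Their Theorem 1 gives a weaker kind of guarantee, related to random DP (Hall et al., 2012). We consider that kind as well.

**Definition 2.** A mechanism is *weakly $(\varepsilon,\delta)$-private* if for each $f\in\mathcal F_L$ there is a set of paths $y$, of $P_f$-probability at least $0.9$, with the following property. The mechanism is $(\varepsilon,\delta)$-indistinguishable on $\{y,z\}$ whenever $z\sim_f y$ and the changed innovation moves by at most $1$.

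Two mechanisms are *equivalent* if, under every $P_f$ with $f\in\mathcal F_L$, their output laws are within total variation distance $1/T$. Their risks then differ by at most $1/T$ in every decision problem with loss in $[0,1]$.

### 2.3 Learning under Contraction

Given a record-level mechanism $M$, define its smoothed version
$$
M^{\mathrm{sm}}(y)=M(y+\xi), \tag{2}
$$
where the $dT$ entries of $\xi$ are independent Laplace variables of scale $(dT)^{-2}$.

To estimate a scalar $f$, we smooth a private regressogram. Divide $[0,1]$ into bins $B_j$ of width $h$, and count
$$
N_j=\#\{t\in[T-1]:y_t\in B_j\},\qquad S_j=\#\{t\in[T-1]:y_t\in B_j,\ y_{t+1}>0\}.
$$
One observation changes these counts by at most $8$ in total. Adding independent Laplace noise of scale $8/\varepsilon'$ therefore gives record-level $(\varepsilon',0)$-DP counts $\tilde N_j,\tilde S_j$. On $B_j$, clip $\tilde S_j/\tilde N_j$ to $[\Phi(-1),\Phi(1)]$ and apply $\Phi^{-1}$.

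### 2.4 Learning without Contraction

Let $d=1$ and $L<2$. The estimator uses rare stretches of data that erase the effects of all earlier changes. Let $A,B$ be the constants of Lemma 5 in the Appendix, and put
$$
\Lambda=\log T,\quad m_0=\lfloor\Lambda^{1/8}\rfloor,\quad \gamma=4^{-m_0},\quad \eta_0=\Lambda^{-1/8},\quad \mu=T\,\Phi(-\sqrt\Lambda)\,e^{-\Lambda^{1/3}}.
$$
Let $k_0\asymp\log\log T$ be the largest integer with $A^{k_0}\lceil\log\Lambda\rceil\le m_0$. The set $\mathcal T_f$ of paths *typical for $f$* is defined by two conditions.

- **(T1)** For each $m\le m_0$ and each $w\in[-B-1,B+1]^m$ with entries in $(\gamma/2)\mathbb Z$, there are at least $2\mu$ disjoint windows $\{t+1,\dots,t+m+1\}\subset[T]$ such that $|y_{t+i}-w_i|\le\gamma/2$ for $i\le m$ and $(R_fy)_{t+m+1}\ge\sqrt\Lambda$.
- **(T2)** Fewer than $\mu$ entries of $R_fy$ are at least $\sqrt\Lambda+\eta_0/2$.

Set $\eta=C_1/(\varepsilon k_0)$ for a large constant $C_1$. If $\eta>1$, return zero. Otherwise let $\mathcal N\subset\mathcal F_L$ be a smallest $\eta$-net in $\|\cdot\|_\infty$. Return $h\in\mathcal N$ with probability proportional to $\exp\{-\varepsilon\,\mathrm{score}(y,h)/2\}$, where
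$$
\mathrm{score}(y,h)=k_0\wedge\inf\bigl\{\mathrm{dist}_L(y,z):z\in\mathcal T_g,\ g\in\mathcal F_L,\ \|g-h\|_\infty\le\eta\bigr\}. \tag{3}
$$

## 3 Theoretical Analysis

### 3.1 A Dichotomy for All Tasks

**Theorem 1 (Record or client).** Let $d\ge1$, let $\mathcal I$ be nonempty, and let $0<\varepsilon\le1$.

(a) If $L<1$, every record-level $(\varepsilon,\delta)$-DP mechanism is equivalent to an innovation-level $(N\varepsilon,Ne^{N\varepsilon}\delta)$-DP mechanism, with $N\lesssim\log(dT/\varepsilon)$. The same holds with the two levels exchanged.

(b) If $L>1$, every innovation-level $(\varepsilon,\delta)$-DP mechanism is equivalent to a client-level $(N\varepsilon,Ne^{N\varepsilon}\delta)$-DP mechanism, with $N\lesssim\log^{50}(dT)$. Conversely, client-level DP implies innovation-level DP with the same parameters.

Part (a) is the expected consequence of contraction, and part (b) is the main result. Changing the observations one by one would give $N=T$ when $\mathcal I=[d]$. The gain matters even at a fixed budget: for $\delta=0$ and $\mathcal I=[d]$, the equivalent mechanism carries only $O(\varepsilon\log^{50}(dT))$ nats of information about the path.

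Part (b) rests on a deterministic fact. Let $n$ be the least power of two with $n\ge\log(dT)$. Call a scalar sequence $(x_t)$ *regular* if

- **(R1)** $|x_t|\le n$ for all $t$;
- **(R2)** no interval of length $n^{-5}$ contains more than $n$ of any $n^4$ consecutive terms;
- **(R3)** $|x_s-x_t|\ge e^{-4n}$ for $s\ne t$.

A path is regular if every coordinate of $(y_2,\dots,y_T)$ is regular. Under (1), this has probability at least $1-1/T$.

**Theorem 2 (Distance between paths).** If $L>1$, any two regular paths satisfy
$$
\mathrm{dist}_L(y,y')\lesssim\log^{50}(dT).
$$

The proof edits many observations at once. An expanding map amplifies a tiny perturbation until a chosen date, where a nearly flat piece of the map erases it. A second map undoes this excursion everywhere except at that date. Since each excursion begins and ends at negligible size, one change of an early innovation can produce excursions at arbitrarily many well-separated dates.

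Large shocks are not the cause. Suppose $\mathcal I=[d]$ and the two paths share their first $n^4+1$ observations. Then the proof only changes the second innovation, each time by at most $(dT)^{-4}$ in every coordinate.

**Corollary 1 (Federated protocols).** Let $L>1$ and $\mathcal I=[d]$. Suppose the output of a protocol, possibly interactive, is innovation-level $(\varepsilon,\delta)$-DP in each client's path when the other paths are fixed. Then its laws under any two choices of the $K$ clients' maps are within total variation distance
$$
CK(\varepsilon+\delta)\log^{50}(dT)+2K/T.
$$

For fixed $K$ and $d$, the length $T\ge12K$ needed to distinguish any two specifications thus grows faster than every power of $1/(\varepsilon+\delta)$. This is so even if both specifications are contractions, as long as privacy must hold over $\mathcal F_L$.

### 3.2 Minimax Error Bounds

For $d=1$, let
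$$
\mathcal R=\inf_{\hat f}\ \sup_{f\in\mathcal F_L}\mathbb E_f\|\hat f-f\|_1,
$$
where the infimum is over innovation-level $(\varepsilon,0)$-DP estimators.

**Theorem 3 (Three phases).** Let $0<\varepsilon\le1$.

(a) If $L<1$, then $\ T^{-1/3}\lesssim\mathcal R\lesssim T^{-1/3}+\sqrt{\dfrac{\log T}{\varepsilon T}}$.

(b) If $1<L<2$, then $\ \dfrac1{1+\varepsilon\log^{50}T}\lesssim\mathcal R\lesssim\dfrac1{1+\varepsilon\log\log T}$. The upper bound also holds for $L=1$.

(c) If $L\ge2$, then $\mathcal R\asymp1$.

In particular, for fixed $\varepsilon$, $\mathcal R\to0$ as $T\to\infty$ if and only if $L<2$.

Neither threshold appears under record-level DP, where the regressogram attains $T^{-1/3}$ for every $L$ and fixed $\varepsilon$. The constant $2$ comes from folding. Near a maximum, a map sends an interval of length $\ell$ to one of length at most about $L\ell/2$. For $L<2$, the noise occasionally holds the process near folds long enough to erase a perturbation. For $L\ge2$, folding need not shrink anything.

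### 3.3 Privacy under the True Dynamics Only

Theorem 2 passes through maps other than the true one. The next result uses only the true map.

**Theorem 4 (Weak privacy).** Let $d=1$, $\varepsilon>0$ and $\delta\le1/4$. Every weakly $(\varepsilon,\delta)$-private estimator satisfies
$$
\sup_{f\in\mathcal F_L}\mathbb E_f\|\hat f-f\|_1\gtrsim
\begin{cases}
\dfrac{e^{-C\sqrt{\log T}}}{1+\varepsilon},&1<L<2,\\[2ex]
\dfrac1{1+\varepsilon},&L\ge2.
\end{cases}
$$

The proof uses finitely many maps that differ only on a few short intervals. A small change of the first innovation keeps the whole path out of those intervals, where it can no longer tell the maps apart. For $L\ge2$ the finite family does not depend on $T$, so inconsistency is not caused by the size of $\mathcal F_L$.

## 4 Conclusion and Discussion

Over the classes $\mathcal F_L$, a shock and its consequences can be protected at the price of one record when $L<1$. For $L>1$ the price is essentially that of the whole series, and fast mixing does not reduce it. An extension of the framework of Chen and Zhu (2026) to nonlinear models therefore needs assumptions on how paths driven by the same innovations separate.

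Several questions remain. The exponent $50$ is not optimized, so Theorem 2 is informative only asymptotically. The two bounds in Theorem 3(b) do not match, and the estimator (3) is not meant to be computed. At $L=1$ we prove consistency but do not determine the rate. The threshold at $2$ is established only for $d=1$, and its positive half uses Gaussian tails. Maps with bounded higher derivatives, and volatility models, would need other constructions.

## Appendix

Section S.1 collects standard facts and notation. Section S.2 states the lemmas, Section S.3 derives the main results, and Section S.4 proves the lemmas.

### S.1 Notation and Preliminaries

We use the following standard facts.

- *Group privacy* (Dwork and Roth, 2014). The ends of a chain of $N$ pairs, each $(\varepsilon,\delta)$-indistinguishable, are $(N\varepsilon,Ne^{N\varepsilon}\delta)$-indistinguishable. Their output laws are within total variation distance $N(\varepsilon+\delta)$.
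- *Kirszbraun's theorem.* An $L$-Lipschitz map from a subset of $\mathbb R^d$ to $\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^d$.
- *Metric entropy.* For $d=1$ and $\eta\le1$, the class $\mathcal F_L$ has an $\eta$-net in $\|\cdot\|_\infty$ of size at most $e^{C_2/\eta}$.
- *Varshamov–Gilbert* (Massart, 2007, Lemma 4.7). The cube $\{0,1\}^J$ contains at least $e^{J/8}$ points at mutual Hamming distance at least $J/4$.

Call $\{f_\theta:\theta\in\{0,1\}^J\}\subset\mathcal F_L$ an *$\alpha$-cube* if $\|f_\theta-f_{\theta'}\|_1$ equals $\alpha$ times the Hamming distance. By *Assouad's lemma* (Tsybakov, 2009), if the laws at adjacent vertices have Kullback–Leibler divergence at most $1$, every estimator has maximal risk $\gtrsim\alpha J$.

The remaining notation concerns $L>1$ and scalar sequences $(x_1,\dots,x_{T'})$ with $T'\le T$. Put
$$
\kappa=\frac{(L\wedge2)-1}{4},\qquad \lambda=1+2\kappa,\qquad W=n^4,\qquad \sigma=2^{-8n},\qquad \omega=\frac{\sigma}{2T+2}.
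$$
Then $1+3\kappa\le L$, $\lambda\le3/2$ and $\omega\ge e^{-7n}$.

Sequences $x$ and $z$ are joined by a *link* if $|z_1-x_1|\le e^{-4n}$ and some $L$-Lipschitz $g:\mathbb R\to[-7/8,7/8]$ satisfies
$$
z_{t+1}-x_{t+1}=g(z_t)-g(x_t),\qquad 1\le t<T'. \tag{S.1}
$$
This relation is symmetric and reflexive.

Let $\mathcal G$ be the set of sequences with $x_t\in t\omega+\sigma\mathbb Z$ for all $t$. The terms of such a sequence are at least $\omega$ from each other and from $(\sigma/2)\mathbb Z$. Call $x\in\mathcal G$ *admissible* if $|x_t|\le n+1$ for all $t$ and no interval of length $n^{-5}/2$ contains more than $3n$ of any $W$ consecutive terms.

### S.2 Primary Lemmas

Lemmas 1–4 give the dichotomy, Lemmas 5 and 6 give consistency for $L<2$, and Lemmas 7 and 8 give the lower bounds.

**Lemma 1 (Regularity).** Under every $P_f$, the path is regular with probability at least $1-1/T$.

**Lemma 2 (One sensitive coordinate suffices).** Let $f\in\mathcal F_L$. Suppose $R_fy$ and $R_fz$ differ only at a date $s\ge2$, in any coordinates, and $f(y_{s-1})+z_s-y_s\in[-1,1]^d$. Then $\mathrm{dist}_L(y,z)\le2$. In particular, taking $f=0$, moving one observation $y_s$ with $s\ge2$ by a vector in $[-1,1]^d$ costs at most two steps.

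**Lemma 3 (Small corrections).** Let $L>1$. Suppose the terms of $x$ are at least $\omega'$ apart, where $0<\omega'\le e^{-4n}$.

(a) If $\max_t|\hat x_t-x_t|\le\kappa\omega'/8$, then two links join $x$ to $\hat x$.

(b) Let $g:\mathbb R\to[-7/8,7/8]$ be $L$-Lipschitz, and monotone with absolute slope at least $1+\kappa$ on each $[x_t-\omega',x_t+\omega']$. Let $\tau\le\kappa^2\omega'/8$. If $|z_1-x_1|\le\tau$ and each equation in (S.1) holds up to an error of at most $\tau$, then three links join $x$ to $z$.

**Lemma 4 (Parallel editing).** Let $L>1$, let $x$ be admissible, and let $\Delta=\pm2^{-j}$ with $j$ an integer and $\sigma\le|\Delta|\le n^{-16}$. Let $S\subset\{W+1,\dots,T'\}$ have elements more than $W$ apart. Then $O(n^{29})$ links join $x$ to $x+\Delta\mathbf 1_S$.

**Lemma 5 (Synchronizing words).** Let $d=1$ and $L<2$. There are an integer $A\ge2$ and a constant $B\ge1$, depending only on $L$, with the following property. For any $f_1,\dots,f_k\in\mathcal F_L$, any $x_0\in[0,1]$ and any integer $\nu\ge1$, there are $m\le A^k\nu$ and $w\in[-B,B]^m$ with $w_m=x_0$ such that, whenever sequences $y^0,\dots,y^k\in\mathbb R^{m+1}$ satisfy
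$$
|y^j_1-y^{j-1}_1|\le2,\qquad y^j_{t+1}-y^{j-1}_{t+1}=f_j(y^j_t)-f_j(y^{j-1}_t),\qquad |y^0_t-w_t|\le4^{-A^k\nu}
$$
for $j\in[k]$ and $t\in[m]$, we have $|y^k_t-y^0_t|\le4^{-\nu}$ for $t=m,m+1$.

**Lemma 6 (Typical paths).** Let $d=1$, $L<2$ and $f,g\in\mathcal F_L$. Then $P_f(\mathcal T_f)\ge1-1/\Lambda$. If $y\in\mathcal T_f$, $z\in\mathcal T_g$ and $\mathrm{dist}_L(y,z)\le k_0$, then $\|f-g\|_\infty\le\eta_0$.

**Lemma 7 (A common neighbor).** Let $d=1$, $L>1$ and $J\ge1$. Put $\eta=1/(16J)$ if $L\ge2$, and $\eta=e^{-C_3\sqrt{\log T}}/(16J)$ for a large constant $C_3$ otherwise. There are an $(\eta^2/4)$-cube $\{f_\theta\}$ and a path $z$, depending measurably on $e=(e_1,\dots,e_T)$ alone, such that the following holds with probability at least $0.9$. For every $\theta$, the sequence $R_{f_\theta}z$ equals $e$ at all dates $t\ge2$ and is within $1$ of $e_1$ at date $1$.

**Lemma 8 (Packing).** Let $\{f_\theta\}$ be an $\alpha$-cube with $J\ge8(a+2)$. Suppose a probability measure $Q$ satisfies $\mathbb P_{f_\theta}(\hat f\in O)\le e^aQ(O)+1/2$ for all $\theta$ and all measurable $O$. Then $\max_\theta\mathbb E_{f_\theta}\|\hat f-f_\theta\|_1\ge\alpha J/32$.

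### S.3 Proofs of Main Results

**Proof of Theorem 2.** One step with $f=0$ makes $y_1=y_1'$. In each coordinate, let $x$ and $x'$ be the remaining $T'=T-1$ terms of the two paths.

Suppose we perform one link in every coordinate, with maps $g_1,\dots,g_d$. The product map $f=(g_1,\dots,g_d)$ belongs to $\mathcal F_L$, and the innovations under $f$ change only at date $2$. Since $7/8+e^{-4n}\le1$, Lemma 2 shows that this costs at most two steps. Shorter chains can be padded with trivial links, so it suffices to count links in one coordinate.

Choose $\hat x,\hat x'\in\mathcal G$ within $\sigma$ of $x,x'$ by a fixed rounding rule. By (R3) and Lemma 3(a) with $\omega'=e^{-4n}$, each rounding takes two links. Next replace the first $W$ terms of $\hat x$ by those of $\hat x'$, in all coordinates together. By (R1) and Lemma 2, this takes $O(nW)$ steps.

Treat the indices above $W$ one residue class modulo $W+1$ at a time. Each displacement $\hat x'_t-\hat x_t$ is a multiple of $\sigma$ of size at most $2n+2$. Write it as a sum of terms of one sign, using $O(n^{17})$ terms of size $n^{-16}$ and at most one term of each smaller power of two down to $\sigma$. Then $O(n^{17})$ applications of Lemma 4 complete the class, provided the intermediate sequences are admissible.

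They are. Each lies in $\mathcal G$, and its $t$-th term lies between $\hat x_t$ and $\hat x'_t$. Among any $W$ consecutive terms, all but at most one are within $\sigma$ of the corresponding term of $x$ or $x'$. By (R2), an interval of length $n^{-5}/2$ contains at most $2n+1$ of them.

The total number of steps is $O(n^4\cdot n^{17}\cdot n^{29})=O(n^{50})$. ∎

**Proof of Theorem 1.** (a) Let $M$ be record-level DP, and put $\tau=(dT)^{-2}$. Suppose $y\sim_f z$, with the change at date $s$. Boundedness and contraction give $\|z_{s+j}-y_{s+j}\|_1\le2dL^{j-1}$ for $j\ge1$. Choose $m\lesssim\log(dT/\varepsilon)$ with $2dL^m/(1-L)\le\tau\varepsilon$.

Let $w$ follow $z$ up to date $s+m$ and $y$ afterwards. Then $y$ and $w$ differ in at most $m+1$ observations, and the densities of $w+\xi$ and $z+\xi$ agree within a factor $e^\varepsilon$. By group privacy, the mechanism (2) has the stated guarantee with $N=m+2$.

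Given $\xi$, and with $\xi_0=0$, the path $y+\xi$ is a Gaussian autoregression with conditional mean $f(\cdot-\xi_{t-1})+\xi_t$. Its divergence from $P_f$ is at most
$$
\tfrac12\sum_t(\|\xi_{t-1}\|_2+\|\xi_t\|_2)^2\le2\sum_t\|\xi_t\|_2^2,
$$
which has mean $4dT\tau^2$. By convexity and Pinsker's inequality, the laws of $y+\xi$ and $y$ are within $\sqrt{2dT}\,\tau\le1/T$. Hence $M^{\mathrm{sm}}$ is equivalent to $M$.

For the converse, clip $y_2,\dots,y_T$ to $[-n,n]^d$ before applying the innovation-level mechanism. By Lemma 2, changing one observation moves the clipped path by at most $4n$ steps. Equivalence follows from Lemma 1.

(b) Fix a regular path $y^*$. If the input is not regular, replace its observations at dates $2,\dots,T$ by those of $y^*$, and then apply the mechanism. By Theorem 2 and group privacy, the result has the stated client-level guarantee. By Lemma 1, it is equivalent to the original. The converse is immediate. ∎

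**Proof of Corollary 1.** Draw one set of $K$ paths under each choice of maps. With probability at least $1-2K/T$, all are regular. Theorem 2 then transforms one set into the other in $O(K\log^{50}(dT))$ steps. Each step moves the output law by at most $\varepsilon+\delta$ in total variation. ∎

**Proof of Theorem 3.** (a) Consider the regressogram. Fix $x\in B_j$ and let $p=\Phi(f(x))$. Given the past, $y_t$ falls in $B_j$ with probability between $ch$ and $h$. So $N_j$ has compensator at least $2m$, for some $m\asymp Th$, and its martingale part has variance at most $Th$. Markov's inequality gives
$$
\mathbb P(\tilde N_j<m)\lesssim\frac{\sqrt{Th}+1/\varepsilon'}{Th}.
$$
Also, $S_j-pN_j$ is a martingale of variance at most $Th$ plus a term bounded by $LhN_j$. Thus
$$
\mathbb E|\tilde S_j-p\tilde N_j|\lesssim\sqrt{Th}+Th^2+1/\varepsilon'.
$$
Since $\Phi^{-1}$ is Lipschitz on $[\Phi(-1),\Phi(1)]$, the risk is $O\bigl(h+(Th)^{-1/2}+(\varepsilon'Th)^{-1}\bigr)$. Optimizing over $h$ gives $O\bigl(T^{-1/3}+(\varepsilon'T)^{-1/2}\bigr)$. We may assume $\varepsilon\ge1/T$, since otherwise the bound is trivial. Take $\varepsilon'=c\varepsilon/\log T$ and apply Theorem 1(a).

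For the lower bound, divide $[0,1]$ into $J$ equal intervals. Let $f_\theta$ be a tent of slope $L\wedge1$ on the $j$-th interval if $\theta_j=1$, and zero elsewhere. This is an $\alpha$-cube with $\alpha\asymp J^{-2}$, and adjacent vertices have divergence $O(T/J^3)$. Assouad's lemma with $J\asymp T^{1/3}$ gives the claim.

(b) For the lower bound use the same cube, and let $Q$ be the output law on a fixed regular path. By Theorem 2 and Lemma 1, the hypothesis of Lemma 8 holds with $a=C\varepsilon\log^{50}T$. Take $J=\lceil8(a+2)\rceil$.

For the upper bound use (3), assuming $\eta\le1$ since otherwise the bound is trivial. The score is Borel. Indeed, $\mathcal F_L$ is compact under locally uniform convergence, and the conditions $z\in\mathcal T_g$ and $y\sim_f z$ are finite Boolean combinations of closed conditions. So the sublevel sets of the score are projections of $\sigma$-compact sets.

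The score changes by at most one between neighbors, so the estimator is $(\varepsilon,0)$-DP. Suppose $y\in\mathcal T_f$. Some $h\in\mathcal N$ has score zero. By Lemma 6, every $h$ with score below $k_0$ satisfies $\|h-f\|_\infty\le\eta+\eta_0\le2\eta$. With $C_1=2C_2+2$, the other elements of $\mathcal N$ have total probability at most
$$
\exp(C_2/\eta-\varepsilon k_0/2)=e^{-1/\eta}\le\eta.
$$
The risk is therefore at most $4\eta+2/\Lambda\lesssim1/(\varepsilon\log\log T)$.

(c) The lower bound follows from Theorem 4, and the zero estimator has risk at most $1$. ∎

**Proof of Theorem 4.** Apply Lemma 7 with $J=\lceil8(\varepsilon+2)\rceil$, and let $Q$ be the law of the estimator applied to $z$. Let $y^\theta$ be the path generated by $f_\theta$ from $e$. With probability at least $0.8$, the conclusion of Lemma 7 holds and $y^\theta$ lies in the set of Definition 2. On this event, the estimator is $(\varepsilon,\delta)$-indistinguishable on $\{y^\theta,z\}$. Hence
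$$
\mathbb P_{f_\theta}(\hat f\in O)\le e^\varepsilon Q(O)+\delta+0.2.
$$
Lemma 8 bounds the maximal risk below by $\eta^2J/128$, which has the stated order. ∎

### S.4 Proofs of Primary Lemmas

**Proof of Lemma 1.** Given the past, each entry of $y_t$ is normal with unit variance and mean in $[-1,1]$, so its density is at most $1/2$. Recall that $dT\le e^n$. Condition (R1) fails with probability at most $2e^ne^{-(n-1)^2/2}$, and (R3) with probability at most $dT^2e^{-4n}\le e^{-2n}$.

On (R1), it suffices to check (R2) for $3n^6$ fixed intervals of length $2n^{-5}$. One such interval contains at least $n$ of $n^4$ given terms with probability at most $\binom{n^4}{n}n^{-5n}\le n^{-n}$. This adds at most $3n^6e^nn^{-n}$. For large $n$, the three bounds sum to at most $e^{-n}\le1/T$. ∎

**Proof of Lemma 2.** The paths agree before date $s$. Obtain $u$ from $z_{s-1}$ by adding a large number to one sensitive coordinate. Let $\tilde z$ be $z$ with $z_{s-1}$ replaced by $u$, so that $\tilde z\sim_0z$.

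Define $\tilde f=f$ at $0$ and at all points of $y$ and $z$, and put $\tilde f(u)=f(y_{s-1})+z_s-y_s$. If $u$ is far enough away, $\tilde f$ is $L$-Lipschitz on this finite set. Extend it by Kirszbraun's theorem and project onto $[-1,1]^d$ to obtain $\tilde f\in\mathcal F_L$. The sequences $R_{\tilde f}\tilde z$ and $R_{\tilde f}y$ differ only at date $s-1$, in the chosen coordinate. Thus $y\sim_{\tilde f}\tilde z$. ∎

**Proof of Lemma 3.** (a) Let $z_t=x_t+\omega'/8$. It suffices to link $z$ to each allowed $\hat x$, since $x$ is one of them. Put $u_t=z_t-\hat x_t$, which lies between $(1-\kappa)\omega'/8$ and $(1+\kappa)\omega'/8$. For $t<T'$, prescribe
$$
g(\hat x_t)=0,\qquad g(z_t)=u_{t+1}.
$$
Points with different indices are at least $3\omega'/4$ apart, and all values lie in $[0,\omega'/4]$. For equal indices, $u_{t+1}/u_t\le(1+\kappa)/(1-\kappa)\le1+3\kappa\le L$. Interpolating linearly and extending by constants gives a link.

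(b) Let $r_{t+1}=z_{t+1}-x_{t+1}-g(z_t)+g(x_t)$. Starting from $u_{T'}=0$, solve backwards
$$
g(x_t+u_t)-g(x_t)=u_{t+1}-r_{t+1}.
$$
If $|u_{t+1}|\le\tau/\kappa$, the slope condition gives a solution with $|u_t|\le(\tau/\kappa+\tau)/(1+\kappa)=\tau/\kappa$. Then $g$ links $x+u$ to $z$, and part (a) joins $x$ to $x+u$. ∎

**Proof of Lemma 4.** Put $b=n^{-6}$, $\beta=n^{-15}$ and $\rho=4b\lambda/(\lambda-1)$. For large $n$ we have $3b+2\rho\le n^{-5}/2$. Steps 1–4 concern a fixed $s\in S$ and use only $x_{s-W},\dots,x_s$.

*Step 1: an expanding map that is periodic near $x_s$.* Choose $a\in b\mathbb Z$ with $x_s\in[a+b,a+2b)$, and let $F=[a,a+3b]$. Define
$$
\psi(u)=\begin{cases}u-a,&u\le a,\\ \operatorname{dist}(u-a,\Delta\mathbb Z),&u\in F,\\ u-a-3b,&u\ge a+3b,\end{cases}
\qquad
\chi(r)=\begin{cases}a+r,&r\le0,\\ a+3b+r,&r>0.\end{cases}
$$
Since $n$ is a power of two, $b\in\Delta\mathbb Z$, so $\psi$ is continuous. Checking the three cases gives
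$$
\psi(\chi(r))=r,\qquad |\chi(\psi(u)+r)-u|\le|r|+4b. \tag{S.2}
$$
Choose $\phi\in b\mathbb Z\cap[0,1/2)$ such that $\psi(x_t)-\phi$ is at least $n^{-5}$ from $\frac12\mathbb Z$ for $s-W\le t<s$. This excludes at most $W(2n+1)$ of the $n^6/2$ candidates. Let
$$
g(u)=\lambda\operatorname{dist}(\psi(u)-\phi,\mathbb Z).
$$
The map $g$ takes values in $[0,3/4]$. It is affine with slope $\pm\lambda$ on every cell of $(\sigma/2)\mathbb Z$, and it is $|\Delta|$-periodic on $F$.

*Step 2: an excursion that ends at $s$.* Let $\iota_t=\pm1$ be the slope of $\operatorname{dist}(\cdot,\mathbb Z)$ at $\psi(x_t)-\phi$. For $v\in[0,b]$, set $u_s=v$, and for $t=s-1,\dots,s-W$ set
$$
u_t=\chi\bigl(\psi(x_t)+\iota_tu_{t+1}/\lambda\bigr)-x_t.
$$
Write $z_t=x_t+u_t$. By (S.2), $|u_t|\le|u_{t+1}|/\lambda+4b$, so $|u_t|\le\rho<n^{-5}$ throughout. By the choice of $\phi$,
$$
g(z_t)-g(x_t)=u_{t+1},\qquad s-W\le t<s. \tag{S.3}
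$$
If $x_t$ is more than $\rho$ from $F$, then $u_t=\iota_tu_{t+1}/\lambda$. By admissibility, at most $3n$ of the $W$ indices fail this condition. So it holds on a run of $n^2$ consecutive indices. Let $t_0$ be the first index of such a run; it does not depend on $v$. For large $n$,
$$
|u_{t_0}|\le\tau:=\rho\lambda^{-n^2}\le\kappa^2\omega/8. \tag{S.4}
$$

*Step 3: isolating $z_{s-1}$.* We claim that some $v\in\Delta\mathbb Z\cap[0,b]$ places $z_{s-1}$ more than $4\beta$ from all the points
$$
z_t\ \ (t_0\le t\le s,\ t\ne s-1),\qquad x_t\ \ (t_0\le t<s),\qquad x_s+\Delta. \tag{S.5}
$$
By (S.3), $u_t$ determines $u_s=v$, so each map $v\mapsto u_t$ is injective. The function $\chi$ has a single jump, so each backward step adds at most one breakpoint in $v$. Thus $[0,b]$ splits into at most $W+1$ intervals, inside each of which every $z_t$ is affine in $v$ with slope $\pm\lambda^{t-s}$.

Inside one such interval, the difference between $z_{s-1}$ and any point in (S.5) has absolute slope at least $\lambda^{-1}-\lambda^{-2}$. The bad values of $v$ are therefore covered by $O(W^2)$ intervals of length $O(\beta)$. These contain $O(W^2\beta/|\Delta|)=O(n^{-7}/|\Delta|)$ multiples of $\Delta$, whereas $[0,b]$ contains more than $n^{-6}/|\Delta|$. This proves the claim. Fix such a $v$. By periodicity on $F$,
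$$
g(z_s)=g(x_s)=g(x_s+\Delta). \tag{S.6}
$$

*Step 4: a second map.* Choose $q\in\beta\mathbb Z$ within $\beta$ of $z_{s-1}$. Let $h$ equal $-\Delta$ on $[q-\beta,q+\beta]$, vanish outside $[q-2\beta,q+2\beta]$, and be linear in between. Then $h(z_{s-1})=-\Delta$, while $h$ vanishes at all points of (S.5). Its Lipschitz constant is at most $1/n\le\kappa$. So $g+h$ is $L$-Lipschitz, bounded by $7/8$, and monotone with absolute slope at least $1+\kappa$ on every cell of $(\sigma/2)\mathbb Z$.

*Step 5: editing many dates at once.* Give each $s\in S$ the color $(a,\phi,q)$. There are $O(n^7\cdot n^6\cdot n^{16})=O(n^{29})$ colors, and the color determines $g$ and $h$. We treat the color classes in turn. The windows $\{s-W,\dots,s\}$ are disjoint, so earlier edits do not affect the construction for later classes.

Let $S'$ be a class, let $\bar x\in\mathcal G$ be the current sequence, and let $\bar x'=\bar x+\Delta\mathbf 1_{S'}\in\mathcal G$. Define $z$ by Steps 2 and 3 on $\{t_0,\dots,s\}$ for each $s\in S'$, and by $z=\bar x$ elsewhere.

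By (S.3) and (S.6), the pair $(\bar x,z)$ satisfies (S.1) with the map $g$, except when $t+1$ is one of the starting indices $t_0$. There the error is $u_{t_0}$.

The pair $(\bar x',z)$ satisfies (S.1) with the map $g+h$, with the same errors. Indeed, at $t=s-1$ both sides decrease by $\Delta$. At the other indices of $\{t_0,\dots,s\}$, the function $h$ vanishes at both points, and (S.6) covers $t=s$. At all remaining indices, $z_t=\bar x'_t$.

Finally, $z_1-\bar x_1$ is zero or some $u_{t_0}$. By (S.4) and Lemma 3(b) with $\omega'=\omega$, three links join $z$ to each of $\bar x$ and $\bar x'$. Each color therefore costs six links. ∎

**Proof of Lemma 5.** *One map.* Put $\zeta=(2-L)/2$ and $\vartheta=(L+\zeta)/2<1$. Given $f\in\mathcal F_L$, let $x^*$ maximize $f(x)-\zeta|x|$. Then $|x^*|\le2/\zeta$, and
$$
-L|u|\le f(x^*+u)-f(x^*)\le\zeta|u|.
$$
So $f$ maps an interval of length $\ell$ centered at $x^*$ onto one of length at most $\vartheta\ell$.

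Let $D_1=[-2,2]$. Choose $w_i$ so that $w_i+D_i$ is centered at $x^*$, and let $D_{i+1}=f(w_i+D_i)-f(w_i)$. Each $D_i$ contains $0$ and has length at most $4\vartheta^{i-1}$. Hence $|w_i|\le B:=2/\zeta+2$.

Suppose $|x_i-w_i|\le\gamma'$ for $i\le r$, $|u_1|\le2$, and $u_{i+1}=f(x_i+u_i)-f(x_i)$. The same recursion with $w_i$ in place of $x_i$ stays in $D_i$. The gap between the two recursions at most doubles and increases by $4\gamma'$ at each step. Therefore
$$
|u_{r+1}|\le4\vartheta^r+4\cdot2^r\gamma'. \tag{S.7}
$$

*A chain of maps.* Put $n_j=A^{k-j}\nu$ for $0\le j\le k$. Concatenate the words for $f_1,\dots,f_k$, the $j$-th having length $n_{j-1}-n_j=(A-1)n_j$, and append $x_0$. The total length is $m=n_0-\nu+1$. We show by induction on $j$ that
$$
|y^j_t-y^0_t|\le4^{-n_j}\qquad\text{for } n_0-n_j<t\le m+1.
$$
This is trivial for $j=0$. Assume it for $j-1$. During the $j$-th word, $y^{j-1}$ is within $2\cdot4^{-n_{j-1}}$ of $w$. The difference $y^j-y^{j-1}$ is always at most $2$ in size, so (S.7) bounds it at date $n_0-n_j+1$. It at most doubles in each of the remaining steps, of which there are at most $n_j$. Thus, on the required range,
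$$
|y^j_t-y^0_t|\le4^{-An_j}+4\,(2\vartheta^{A-1})^{n_j}+8\cdot2^{-An_j}.
$$
This is at most $4^{-n_j}$ for all $n_j\ge1$ once $A$ is large in terms of $\vartheta$. The case $j=k$ is the lemma. ∎

**Proof of Lemma 6.** Fix a word in (T1), and divide $[T]$ into $\lfloor T/(m+1)\rfloor$ disjoint windows. Given the past, each window meets the requirement with probability at least
$$
(c\gamma)^m\,\Phi(-\sqrt\Lambda)\ge e^{-C\Lambda^{1/4}}\Phi(-\sqrt\Lambda).
$$
The number of such windows thus dominates a binomial variable of mean at least $4\mu$. It is below $2\mu$ with probability at most $e^{-\mu/2}$. There are $e^{O(\Lambda^{1/4})}$ words and $\mu\ge T^{1/3}$, so (T1) fails with probability at most $1/(2\Lambda)$.

For $r,u\ge0$ we have $\Phi(-r-u)\le e^{-ru}\Phi(-r)$. By Markov's inequality, (T2) fails with probability at most $\exp(\Lambda^{1/3}-\Lambda^{3/8}/2)\le1/(2\Lambda)$. This proves the first claim.

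For the second, suppose by symmetry that $f(x_0)-g(x_0)>\eta_0$ for some $x_0\in[0,1]$. Take a chain
$$
y=y^0\sim_{f_1}y^1\sim_{f_2}\cdots\sim_{f_{k_0}}y^{k_0}=z,
$$
repeating paths if necessary. Let $w$ be the word of Lemma 5 with $\nu=\lceil\log\Lambda\rceil$. Its length is at most $m_0$, and $\gamma\le4^{-A^{k_0}\nu}\le4^{-\nu}\le1/\Lambda$.

By (T1) for a nearest grid word, $y$ follows $w$ to within $\gamma$ in at least $2\mu$ disjoint windows, each ending with an innovation of at least $\sqrt\Lambda$. At most $k_0$ of these windows contain a date at which the chain changes an innovation.

Lemma 5 applies in each of the other windows. Its condition at the first date holds because each difference there is a difference of two values of $f_j$. If such a window ends at $t+1$, then $|y_t-x_0|$, $|z_t-y_t|$ and $|z_{t+1}-y_{t+1}|$ are all at most $1/\Lambda$. Hence
$$
(R_gz)_{t+1}\ge(R_fy)_{t+1}+f(x_0)-g(x_0)-7/\Lambda\ge\sqrt\Lambda+\eta_0/2.
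$$
This holds at no fewer than $2\mu-k_0\ge\mu$ dates, which contradicts (T2) for $z$. ∎

**Proof of Lemma 7.** Put $p=1/J$ and $L'=L\wedge2$. Let $f_0$ be continuous and $p$-periodic with $f_0(0)=0$. On $[0,p]$, let its slope be $L'$, $0$, $L'$ and $-L'$ on the successive intervals with endpoints
$$
0,\quad p/4,\quad p/4+\eta,\quad (p+\eta)/2,\quad p.
$$
Call the open flat intervals *holes*, and let $H$ be their union. Obtain $f_\theta$ by adding a tent of slope $1$ on the $j$-th hole in $[0,1]$ whenever $\theta_j=1$. These maps form an $(\eta^2/4)$-cube, and all equal $f_0$ outside $H$.

A *feature* is a closed hole or a turning point of $f_0$. Let $U$ be a closed interval with $2\eta\le|U|\le p/8$. It meets at most one feature. Therefore
$$
|f_0(U)|\ge L'|U|/2,\qquad\text{and}\qquad |f_0(U)|=L'|U|\ \text{ if $U$ meets no feature}. \tag{S.8}
$$
If $U$ meets a hole, it contains an endpoint of that hole. So $f_0(U\setminus H)=f_0(U)$.

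Let $U_1=e_1+[0,p/8]$. Let $U_{t+1}$ be the leftmost closed subinterval of $f_0(U_t)+e_{t+1}$ of length $(p/8)\wedge|f_0(U_t)|$. Suppose that $|U_t|\ge2\eta$ for all $t\le T$. Take $z_T=\min U_T$. Going backwards, let $z_t$ be the smallest point of $U_t\setminus H$ with $f_0(z_t)+e_{t+1}=z_{t+1}$. This path has the required property for every $\theta$. If the supposition fails, set $z=0$.

It remains to bound the probability of failure. If $L\ge2$, then (S.8) gives $|U_t|=p/8=2\eta$ for all $t$, and the construction never fails.

Let $1<L<2$, and put $D_t=\log\bigl(p/(8|U_t|)\bigr)$. The interval $U_t-e_t$ is determined by $e_1,\dots,e_{t-1}$. By unimodality, the density of $e_t$ modulo $p$ is at most $1/p+(2\pi)^{-1/2}\le2/p$. So, while $|U_t|\ge2\eta$, the conditional probability that $U_t$ meets a feature is at most
$$
(3|U_t|+\eta)\cdot2/p\le e^{-D_t}.
$$
With $V(D)=e^{D^2/4}$, (S.8) gives
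$$
\mathbb E\bigl[V(D_{t+1})\mid e_1,\dots,e_{t-1}\bigr]\le V\bigl((D_t-\log L)_+\bigr)+e^{-D_t}V(D_t+1)\le V(D_t)+C.
$$
The last inequality holds because the middle expression is continuous in $D_t$ and is $o(V(D_t))$ as $D_t\to\infty$.

Stop at the first date with $|U_t|<2\eta$, that is, with $D_t>C_3\sqrt{\log T}$. By optional stopping and Markov's inequality, this occurs by date $T$ with probability at most $(1+CT)\,T^{-C_3^2/4}$. This is at most $0.1$ for large $C_3$. ∎

**Proof of Lemma 8.** Take at least $e^{J/8}$ vertices at mutual Hamming distance at least $J/4$. The open $\|\cdot\|_1$-balls of radius $\alpha J/8$ around them are disjoint, so one has $Q$-measure at most $e^{-J/8}\le e^{-a-2}$. Under the map at its center, $\hat f$ lies in this ball with probability at most $e^{-2}+1/2<3/4$. The risk at that map is therefore at least $\alpha J/32$. ∎
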